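\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\mc}{\mathcal}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{formal}{Theorem 1}

\title{Sign and Basis Invariant Networks of Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the decomposition theorem behind SignNet and BasisNet, which writes any continuous sign or basis invariant function as a decoder applied to separate encodings of the eigenspaces. That theorem uses injective encoders, with $2d(n-d)$ outputs for a $d$-dimensional eigenspace of an $n\times n$ matrix. We show that injectivity is unnecessary when the whole spectrum is supplied. For arbitrary symmetric matrices $d(n-d)+1$ outputs suffice, which for $d=1$ is optimal up to an additive $O(\log n)$. For matrices with at most $s$ nonzero entries per row, $O(d(ns^2)^{1/3})$ outputs suffice. On graphs of bounded degree, the width per eigenvector thus falls from $2n-2$ to $O(n^{1/3})$. We also prove that the cube root is the right order. For Lipschitz encoders and decoders, the least possible width is $\Theta((ns^2)^{1/3})$ on matrices with simple spectrum, and $\Theta(\sqrt{ns})$ when arbitrary eigenbases of repeated eigenvalues are allowed.
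\end{abstract}

\section{Introduction}

Laplacian eigenvectors are a standard input to models on graphs and meshes. They are defined only up to sign, or up to a choice of basis when an eigenvalue repeats. To respect these symmetries, \citet{lim} introduced SignNet and BasisNet, which apply an invariant encoder $\phi_i$ to each eigenspace and combine the results with a decoder $\rho$. Their decomposition theorem says that this loses nothing: every continuous invariant function has the form
\begin{equation}\label{eq:decomp}
f(V_1,\ldots,V_l)=\rho(\phi_1(V_1),\ldots,\phi_l(V_l)).
\end{equation}
We call the output dimension of an encoder its \emph{width}. Their Corollaries 2 and 4 give width $2n-2$ for an eigenvector in $\RR^n$ and width $2d(n-d)$ for an eigenspace of dimension $d$.

These widths are large. With all eigenvectors as input, which was the best setting in the molecular experiments of \citet{lim}, the decoder receives about $2n^2$ numbers. A weighted graph of bounded degree has only $O(n)$ parameters. A better embedding theorem cannot close this gap, since an encoder that determines its own eigenvector needs width at least $n-1$ even on paths.

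In this work we let each encoder discard information that the decoder can recover from the others. We prove a decomposition theorem for dependent inputs, and use it to halve the width for general matrices and to make it sublinear for sparse ones. Our main results, Theorems~\ref{thm:sparse} and~\ref{thm:optimal}, determine the optimal width of Lipschitz decompositions on sparse matrices up to absolute constants. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\caption{Width of one encoder when the whole spectrum is supplied. In the last three rows, matrices have at most $s$ nonzero entries per row and the decoder also receives the eigenvalues. The last two lower bounds are for Lipschitz encoders and decoders.}\label{tab}
\smallskip
{\small
\begin{tabular}{llll}
\toprule
Input & \citet{lim} & Our upper bound & Our lower bound\\
\midrule
Any matrix, eigenspace of dimension $d$ & $2d(n-d)$ & $d(n-d)+1$ & $n-O(\log n)$ for $d=1$\\
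Sparse, eigenspace of dimension $d$ & $2d(n-d)$ & $O(d(ns^2)^{1/3})$ & \\
Sparse, simple spectrum & $2n-2$ & $O((ns^2)^{1/3})$ & $\Omega((ns^2)^{1/3})$\\
Sparse, any eigenbasis & $2n-2$ & $O(\sqrt{ns})$ & $\Omega(\sqrt{ns})$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Narrow Sign and Basis Invariant Networks}

\textbf{Eigenspaces and eigenbases.} Let a symmetric $n\times n$ matrix $A$ have distinct eigenvalues $\mu_1<\cdots<\mu_l$ with multiplicities $d_1,\ldots,d_l$, and let the columns of $V_i\in\RR^{n\times d_i}$ be an orthonormal basis of the $i$th eigenspace. A function is \emph{basis invariant} if it is unchanged by $V_i\mapsto V_iQ_i$ for $Q_i\in O(d_i)$. When all $d_i=1$, the spectrum is \emph{simple} and this is sign invariance. An \emph{eigendecomposition} of $A$ consists of its eigenvalues $\lambda=(\lambda_1\le\cdots\le\lambda_n)$ and any corresponding orthonormal eigenbasis $v_1,\ldots,v_n$.

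\textbf{Sparse matrices.} For $1\le s\le n$, let $\mc A_{n,s}$ be the set of symmetric $n\times n$ matrices with operator norm at most $2$ and at most $s$ nonzero entries in each row. It contains the normalized Laplacian of every nonnegatively weighted graph in which nodes have at most $s-1$ neighbors. The positions of the nonzero entries are not fixed.

\textbf{Scope.} As in the original decomposition theorem, we do not build in equivariance to node permutations. Our networks therefore belong to the families that \citet{lim} call Unconstrained-SignNet and Unconstrained-BasisNet.

\subsection{Warmup: Encoding One Eigenspace}

We start with two facts about a single encoder. The first is a standard tool from phase retrieval and low rank recovery. The second shows that sparsity cannot be exploited one eigenvector at a time.

\begin{proposition}\label{prop:warmup}
(a) For all $d,r\ge1$ there are a linear map $S_d$ from symmetric $r\times r$ matrices to $\RR^{2dr}$ and a constant $C$ such that $\norm{X}\le C\norm{S_d(X)}$ whenever $\rank X\le2d$.

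(b) Let $n\ge 3$. A continuous map $\Sph^{n-1}\to\RR^m$ that distinguishes, up to sign, all unit eigenvectors of matrices in $\mc A_{n,3}$ with simple spectrum has $m\ge n-1$.
\end{proposition}

\subsection{Encoding Dependent Eigenspaces}

The eigenspaces of one matrix are not independent inputs, since they are mutually orthogonal. The following result uses such dependence. Appendix~\ref{app:decomp} gives the formal statement, which also allows encoders to share parameters.

\begin{theorem}[informal]\label{thm:decomp}
Let $G_1\times\cdots\times G_k$ act on $\mc X_1\times\cdots\times\mc X_k$, and let the inputs lie in a compact invariant subset $\mc M$. Suppose that for each nonempty $I\subseteq\{1,\ldots,k\}$, the differences between inputs whose orbits disagree exactly in the factors $I$ form a set of dimension less than $\sum_{i\in I}m_i$. Then every continuous invariant function on $\mc M$ equals $\rho(\phi_1(x_1),\ldots,\phi_k(x_k))$, where $\phi_i$ is $G_i$ invariant and has width $m_i$.
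\end{theorem}

In a full eigendecomposition, no eigenspace can change while all the others stay fixed. This already saves a factor of two.

\begin{theorem}\label{thm:dense}
(a) Let $d_1+\cdots+d_l=n$. For almost all linear maps $L_i$ with $d_i(n-d_i)+1$ outputs, every continuous basis invariant function on $\{(V_1,\ldots,V_l):[V_1\cdots V_l]\in O(n)\}$ has the form \eqref{eq:decomp} with $\phi_i(V_i)=L_i(V_iV_i^\top)$ and a continuous $\rho$.

(b) Let $\phi_i:\Sph^{n-1}\to\RR^{m_i}$, for $1\le i\le n$, be continuous and sign invariant. Suppose that $\phi_1(v_1),\ldots,\phi_n(v_n)$ determine $v_1$ up to sign for every orthonormal basis. Then $m_1+m_2\ge2n-O(\log n)$, and $m_1+m_2\ge2n-3$ if $n-1$ is a power of two. If $\phi_2$ is constant or equals $\phi_1$, the same bounds hold for $m_1$ alone.
\end{theorem}

So when $n-1$ is a power of two, the optimal common width for $n$ eigenvectors is $n-1$ or $n$. The last sentence of the theorem shows that, on general matrices, the width of \citet{lim} is nearly optimal as soon as an eigenvector is omitted or an encoder is shared.

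\section{Optimal Widths for Graph Representation Learning}

We now turn to sparse matrices. Here the savings grow with $n$, and the encoders can be shared.

\subsection{Cube Root Width Suffices for SignNet and BasisNet}

Put $r=\max\{8s,\lceil(32ns^2)^{1/3}\rceil\}$, so that $r=O((ns^2)^{1/3})$. Given $Z\in\RR^{n\times r}$ and linear maps $L_d$ with $dr$ outputs, we encode every eigenspace of dimension $d$ by the quadratic map
\begin{equation}\label{eq:encoder}
\phi_d(V)=\big(S_d(Z^\top VV^\top Z),\;L_d(VV^\top)\big)\in\RR^{3dr}.
\end{equation}

\begin{theorem}\label{thm:sparse}
There are $Z$ and $L_1,\ldots,L_n$ for which the following hold.

(a) Fix multiplicities $d_1,\ldots,d_l$. Let $f(\mu,V_1,\ldots,V_l)$ be a continuous basis invariant function of the eigenvalues and eigenspaces of those $A\in\mc A_{n,s}$ that have these multiplicities. Then
\[
f(\mu,V_1,\ldots,V_l)=\rho\big(\mu,\phi_{d_1}(V_1),\ldots,\phi_{d_l}(V_l)\big)
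\]
for a $\rho$ that is continuous on $\{\mu_1<\cdots<\mu_l\}\times\RR^{3nr}$.

(b) There is a Lipschitz map $\rho_0$ such that $A=\rho_0(\lambda,\phi_1(v_1),\ldots,\phi_1(v_n))$ for every eigendecomposition of every $A\in\mc A_{n,s}$ with simple spectrum.
\end{theorem}

The Lipschitz constant in (b) depends on $n$ and $s$, but not on the gaps between eigenvalues. Composing with $\rho_0$ represents every Lipschitz function of $A$ with a Lipschitz decoder.

\textbf{Why a cube root.} Suppose that two matrices $A\ne A'$ have the same eigenvalues and encodings. The first part of \eqref{eq:encoder} gives $Z^\top(A-A')Z=0$. This is about $r^2$ equations on a sparse matrix, and it forces $\rank(A-A')\gtrsim r^2/s$. Hence many eigenspaces differ, and each imposes further equations through the second part. There are $\gtrsim r^3/s$ equations in total, while the pair $(A,A')$ has at most $2ns$ parameters.

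\subsection{The Cube Root Cannot Be Improved}

For the lower bound we allow a much larger class of encoders. Let $w_{\rm simple}(n,s)$ be the least $m$ for which there are Lipschitz maps $\phi_i:\Sph^{n-1}\times\RR^n\to\RR^m$ and a Lipschitz map $\rho$ with
\begin{equation}\label{eq:width}
A=\rho\big(\lambda,\phi_1(v_1,\lambda),\ldots,\phi_n(v_n,\lambda)\big)
\end{equation}
for every eigendecomposition of every $A\in\mc A_{n,s}$ with simple spectrum. Define $w_{\rm all}(n,s)$ in the same way, with $A$ ranging over all of $\mc A_{n,s}$. Recovering $A$ is equivalent to representing all vector-valued Lipschitz functions of $A$. The encoders may differ from one another, may read all eigenvalues, and need not be sign invariant.

\begin{theorem}\label{thm:optimal}
For $6\le s\le n$, with absolute implied constants,
\[
w_{\rm simple}(n,s)=\Theta\big((ns^2)^{1/3}\big),\qquad w_{\rm all}(n,s)=\Theta\big(\sqrt{ns}\big).
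\]
Both orders are attained by a single shared quadratic encoder that does not read the eigenvalues.
\end{theorem}

\textbf{Repeated eigenvalues.} Theorems~\ref{thm:sparse} and~\ref{thm:optimal} separate the two architectures quantitatively. On graphs of bounded degree, BasisNet needs $O(n^{1/3})$ outputs per dimension of an eigenspace. A Lipschitz SignNet that is handed an arbitrary eigenbasis needs $\Omega(n^{1/2})$ outputs per eigenvector.

\textbf{Proof idea.} We first take an $N\times N$ matrix with eigenvalues $\pm1$, made of blocks of size about $s$ in random positions. One eigenvector says almost nothing about these positions. If the width is below a constant times $\sqrt{Ns}$, we find a motion of the matrix whose effect on every encoder is cancelled, to first order, by a rotation of the eigenbasis. This bounds $w_{\rm all}$. We then show that these particular eigenbases are limits of eigenbases of sparse matrices with simple spectrum on $n\approx N^{3/2}s^{-1/2}$ nodes. Since $\sqrt{Ns}\approx(ns^2)^{1/3}$, this bounds $w_{\rm simple}$.

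\section{Related Work}

\textbf{Networks on eigenvectors.} The closest work is that of \citet{lim}. Later work on universality concerns stability and node permutations. \citet{huang} give a stable basis invariant architecture built from $n\times n$ matrices. \citet{hordan25} show that many spectral networks are incomplete on simple spectra, and \citet{hordan26} obtain completeness there by canonicalization. Those results and ours address different questions, and neither implies the other. We know of no earlier sublinear bound for the encoders in \eqref{eq:decomp}.

\textbf{Low dimensional invariants.} \citet{dym} show that about twice the dimension of a data set suffices for separating invariants. \citet{wangxu} study the number of quadratic measurements that determine a vector up to sign, with lower bounds from nonsingular bilinear maps. Theorem~\ref{thm:dense}(b) uses the same topological obstruction. Applied to each eigenvector, these embeddings are limited by Proposition~\ref{prop:warmup}(b). Lower bounds on the latent dimension of networks on sets appear in \citet{wagstaff} and \citet{syed}.

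\textbf{Distributed compression.} The subset condition in Theorem~\ref{thm:decomp} is a dimension analogue of the rate region of \citet{slepian}, and its proof adapts the generic projection argument of \citet{sauer}. Sharing a linear code in order to recover a sum goes back to \citet{korner}. \citet{dasarathy} efficiently recover a matrix with $s$ nonzero entries per row from a sketch $Z^\top AZ$ of side $O(\sqrt{ns}\log n)$. Together with phase retrieval, their approach essentially gives our upper bound on $w_{\rm all}$ up to a logarithm. They observe that no such sketch can have side $o(\sqrt{ns})$, a barrier that the encoder \eqref{eq:encoder} passes. Our lower bounds use derivatives of real messages, as in \citet{abelson}. The passage to simple spectra combines the matrix encoding of path sums of \citet{valiant} with perturbation gadgets in the style of \citet{oliveira}.

\section{Conclusion and Discussion}

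The decomposition behind SignNet and BasisNet survives with encoders far too narrow to determine their own inputs. For Lipschitz decompositions on sparse matrices, we have found the optimal width up to constants.

Our results need the whole spectrum, and they do not bound the size or the Lipschitz constant of the decoder. The matrices in the lower bounds have signed entries. We leave open whether the same orders are necessary for graph Laplacians alone, or for encoders and decoders that are merely continuous.

\begin{thebibliography}{99}\small
\bibitem[Abelson(1980)]{abelson} H. Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM} 27, 1980.
\bibitem[Adem et al.(1972)]{agj} J. Adem, S. Gitler, I. M. James. On axial maps of a certain type. \emph{Bol. Soc. Mat. Mexicana} 17, 1972.
\bibitem[Bochnak et al.(1998)]{bcr} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
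\bibitem[Dasarathy et al.(2013)]{dasarathy} G. Dasarathy, P. Shah, B. N. Bhaskar, R. Nowak. Sketching sparse matrices. arXiv:1303.6544.
\bibitem[Davis(1984)]{davis} D. M. Davis. A strong nonimmersion theorem for real projective spaces. \emph{Ann. of Math.} 120, 1984.
\bibitem[Dym and Gortler(2022)]{dym} N. Dym, S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956.
\bibitem[Hordan et al.(2025)]{hordan25} S. Hordan, M. Bechler-Speicher, G. Lifshitz, N. Dym. Spectral graph neural networks are incomplete on graphs with a simple spectrum. arXiv:2506.05530.
\bibitem[Hordan et al.(2026)]{hordan26} S. Hordan, N. Dym, T. Seppelt. Weisfeiler--Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446.
\bibitem[Huang et al.(2024)]{huang} Y. Huang et al. On the stability of expressive positional encodings for graphs. \emph{ICLR}, 2024.
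\bibitem[K\"orner and Marton(1979)]{korner} J. K\"orner, K. Marton. How to encode the modulo-two sum of binary sources. \emph{IEEE Trans. Inf. Theory} 25, 1979.
\bibitem[Lim et al.(2023)]{lim} D. Lim, J. Robinson, L. Zhao, T. Smidt, S. Sra, H. Maron, S. Jegelka. Sign and basis invariant networks for spectral graph representation learning. \emph{ICLR}, 2023. arXiv:2202.13013.
\bibitem[Oliveira and Terhal(2008)]{oliveira} R. Oliveira, B. M. Terhal. The complexity of quantum spin systems on a two-dimensional square lattice. \emph{Quantum Inf. Comput.} 8, 2008.
\bibitem[Sauer et al.(1991)]{sauer} T. Sauer, J. A. Yorke, M. Casdagli. Embedology. \emph{J. Stat. Phys.} 65, 1991.
\bibitem[Slepian and Wolf(1973)]{slepian} D. Slepian, J. K. Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inf. Theory} 19, 1973.
\bibitem[Syed et al.(2026)]{syed} A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.
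\bibitem[Valiant(1979)]{valiant} L. G. Valiant. Completeness classes in algebra. \emph{STOC}, 1979.
\bibitem[Wagstaff et al.(2022)]{wagstaff} E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, I. Posner. Universal approximation of functions on sets. \emph{JMLR} 23, 2022.
\bibitem[Wang and Xu(2016)]{wangxu} Y. Wang, Z. Xu. Generalized phase retrieval: measurement number, matrix recovery and beyond. arXiv:1605.08034.
\end{thebibliography}

\appendix

\section{Definitions, Notation, and Background}

\textbf{Dimension.} Matrix norms are operator norms. We write $\mc H^c$ for $c$-dimensional Hausdorff measure, so that $\mc H^0$ is counting measure. We use standard facts about semialgebraic sets \citep{bcr}. Dimension does not increase under semialgebraic maps or closure. A set fibered over a base of dimension at most $a$, with fibers of dimension at most $a'$, has dimension at most $a+a'$. A set of dimension less than $c$ is $\mc H^c$-null. Note that $\mc A_{n,s}$ is compact and semialgebraic, of dimension at most $ns$.

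\textbf{Low rank matrices.} A symmetric matrix $E$ of rank $p$ has an invertible principal $p\times p$ submatrix $E_{II}$, and $E=E_{:,I}E_{II}^{-1}E_{I,:}$. So $E$ is determined by $p$ of its rows.

\textbf{Linear circuits.} A linear circuit is a directed acyclic graph whose vertices are called gates and whose arcs, called wires, have real weights. It has $N$ input gates with no incoming wires and $N$ other output gates with no outgoing wires. It computes the matrix whose $(y,x)$ entry is the sum, over paths from input $x$ to output $y$, of the product of the weights. Circuits for two matrices combine into circuits for their sum and product, and the sizes at most add.

\section{Proofs of Universality}

The lemmas used below are proved in Appendix~\ref{app:lemmas}.

\begin{proof}[Proof of Proposition~\ref{prop:warmup}]
(a) The symmetric $r\times r$ matrices of rank at most $2d$ form a closed cone of dimension at most $2dr$. Those of norm one form a compact set of dimension less than $2dr$. By Lemma~\ref{lem:avoid} with one factor, almost every $S_d$ has no zero on this set. Compactness gives $C$.

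(b) Let $v$ have no zero entries. The tridiagonal matrix with off-diagonal entries $1$ and diagonal entries $-(v(x-1)+v(x+1))/v(x)$, where $v(0)=v(n+1)=0$, annihilates $v$. It has simple spectrum, as does every symmetric tridiagonal matrix with nonzero off-diagonal entries, and a multiple of it lies in $\mc A_{n,3}$. So the map is injective on an open subset of $\Sph^{n-1}$. Invariance of domain gives $m\ge n-1$.
\end{proof}

\subsection{Proof of the Decomposition Theorem for Dependent Inputs}\label{app:decomp}

Partition $\{1,\ldots,k\}$ into classes $K$, whose members will share a linear map. Give each class a width $m_K\ge0$, and let the dimensions $a_i$ be equal within each class. For $u=(u_1,\ldots,u_k)$ with $u_i\in\RR^{a_i}$, define
\[
c(u)=\sum_K m_K\dim\spn\{u_i:i\in K\}.
\]
This counts the independent equations that $L_Ku_i=0$, for all $K$ and $i\in K$, imposes on linear maps $L_K:\RR^{a_i}\to\RR^{m_K}$. Call a set $\mc D$ of such tuples \emph{thin} if $\mc H^c(\{u\in\mc D:c(u)=c\})=0$ for every integer $c\ge0$.

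\begin{formal}[Decomposition for dependent inputs]
Let $G_i$ act on a topological space $\mc X_i$, and let $\psi_i:\mc X_i\to\RR^{a_i}$ be a continuous invariant map that separates orbits. Let $\sigma_i$ be continuous invariant maps from $\mc X_i$ to Euclidean spaces, possibly of dimension zero. Let $\mc M\subseteq\prod_i\mc X_i$ be invariant under $G=\prod_iG_i$. Suppose that the set of nonzero tuples
\[
\big(\psi_i(x_i)-\psi_i(x_i')\big)_{i=1}^k,\qquad x,x'\in\mc M,\quad\sigma_i(x_i)=\sigma_i(x_i')\text{ for all }i,
\]
is thin. For $i\in K$ put $\phi_i=(\sigma_i,L_K\psi_i)$, and let $\Phi(x)=(\phi_i(x_i))_{i=1}^k$.

Then, for almost all $(L_K)$, the map $\Phi$ separates the $G$-orbits in $\mc M$. If moreover $\Phi$ is a proper map from $\mc M$ to an open set $\mc Z$, every continuous $G$-invariant $f:\mc M\to\RR^{d_{\rm out}}$ equals $\rho\circ\Phi$ for a continuous $\rho$ on $\mc Z$. When $\mc M$ is compact, $\mc Z$ can be the whole Euclidean space.
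\end{formal}

Taking $\sigma_i=\psi_i$ and $m_K=0$ recovers the theorem of \citet{lim} for compact spaces. Taking singleton classes and no $\sigma_i$ gives the informal statement.

\begin{proof}
If $x,x'$ lie in different orbits and $\Phi(x)=\Phi(x')$, their difference tuple lies in the thin set and is annihilated by $(L_K)$. Lemma~\ref{lem:avoid} excludes this for almost all $(L_K)$. Thus $f$ is constant on the fibers of $\Phi$. A continuous proper map into $\mc Z$ is closed, so $\Phi$ is a quotient map onto a closed subset of $\mc Z$. Hence $f$ descends to a continuous function on that subset, and Tietze's theorem extends it to $\mc Z$.
\end{proof}

\subsection{Universality for General Matrices}

\begin{proof}[Proof of Theorem~\ref{thm:dense}(a)]
Apply Theorem~\ref{thm:decomp} with $\psi_i(V_i)=V_iV_i^\top$, singleton classes and no $\sigma_i$. Suppose that two inputs differ exactly in the eigenspaces indexed by $I\ne\emptyset$. The sum of these eigenspaces is the same for both inputs, since it is the orthogonal complement of the others. It has dimension $p=\sum_{i\in I}d_i$. The difference tuple is determined by this subspace and two orthogonal decompositions of it. Such tuples therefore form a set of dimension at most
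\[
p(n-p)+2\cdot\tfrac12\Big(p^2-\sum_{i\in I}d_i^2\Big)=\sum_{i\in I}d_i(n-d_i).
\]
This is less than $c(u)=\sum_{i\in I}(d_i(n-d_i)+1)$, so the set of differences is thin.
\end{proof}

\subsection{Universality for Sparse Matrices}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By Lemma~\ref{lem:sketch}, we can fix $Z$ so that every nonzero symmetric $E$ with at most $2s$ nonzero entries per row satisfies
\begin{equation}\label{eq:rank}
Z^\top EZ=0\quad\Longrightarrow\quad\rank E>\frac{r^2}{4s}.
\end{equation}
We show that each part holds for almost all $(L_d)$. There are finitely many lists of multiplicities, so one choice then works for all of them.

\emph{Part (a).} Apply Theorem~\ref{thm:decomp} with
\[
\psi_i(\mu_i,V_i)=(\mu_i,V_iV_i^\top),\qquad\sigma_i(\mu_i,V_i)=\big(\mu_i,S_{d_i}(Z^\top V_iV_i^\top Z)\big).
\]
Use one class, of width $dr$, for each multiplicity $d$. The eigenvalue coordinate of every relevant difference is zero, so the linear maps need only act on the projectors.

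Let $A\ne A'$ have the same values of all $\sigma_i$, and put $\Delta_i=V_iV_i^\top-V_i'V_i'^\top$. Proposition~\ref{prop:warmup}(a) gives $Z^\top\Delta_iZ=0$. So $E=A-A'=\sum_i\mu_i\Delta_i$ satisfies the hypothesis of \eqref{eq:rank}. Let $t_d$ be the dimension of the span of the $\Delta_i$ with $d_i=d$. Each of these has rank at most $2d$, so $\rank E\le\sum_d2d\,t_d$. Therefore
\[
c\big((\Delta_i)_i\big)=\sum_d dr\,t_d\ge\frac r2\rank E>\frac{r^3}{8s}>2ns.
\]
The difference tuples are semialgebraic functions of $(A,A')$, so they form a set of dimension at most $2ns$. This set is thus thin. Finally, $\Phi$ is proper into $\{\mu_1<\cdots<\mu_l\}\times\RR^{3nr}$, because $\mc A_{n,s}$ is closed and orthonormal bases range over a compact set.

\emph{Part (b).} For $A,A'\in\mc A_{n,s}$ with simple spectrum, write $\Delta_i=v_iv_i^\top-v_i'v_i'^\top$. For $I\subseteq\{1,\ldots,n\}$, consider the tuples $u$ with $u_i=\Delta_i/\norm{\Delta_i}$ for $i\in I$ and $u_i=0$ otherwise, over all pairs for which they are defined. Let $\mc N_I$ be the closure of this set. It is semialgebraic, of dimension at most $2ns$. By Lemma~\ref{lem:avoid} with one class, almost every $L_1$ has the following property:
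\begin{equation}\label{eq:limit}
u\in\mc N_I\text{ and }L_1u_i=0\text{ for all }i\quad\Longrightarrow\quad r\dim\spn\{u_i\}\le2ns.
\end{equation}
We claim that for some constant $C$ and all such $A,A'$,
\begin{equation}\label{eq:lip}
\norm{A-A'}\le C\Big(\norm{\lambda-\lambda'}+\sum_i\norm{\phi_1(v_i)-\phi_1(v_i')}\Big).
\end{equation}

Otherwise there is a sequence of pairs with $\delta=\norm{A-A'}>0$ along which the quantity in parentheses is $o(\delta)$. Along it,
\[
A-A'=\sum_i\lambda_i\Delta_i+o(\delta),\qquad Z^\top\Delta_iZ=o(\delta),\qquad L_1\Delta_i=o(\delta).
\]
Pass to a subsequence on which $(A-A')/\delta$ converges to some $E$, each $v_i$ converges to some $\bar v_i$, and each $\norm{\Delta_i}/\delta$ converges in $[0,\infty]$. Let $I$ be the set of indices for which the last limit is nonzero. We may also assume that $\Delta_i/\norm{\Delta_i}\to u_i$ for $i\in I$, and we put $u_i=0$ otherwise. Then $u\in\mc N_I$ and $L_1u_i=0$ for all $i$.

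The matrix $E$ has norm one, has at most $2s$ nonzero entries per row, and satisfies $Z^\top EZ=0$. It is the limit of $\delta^{-1}\sum_{i\in I}\lambda_i\Delta_i$, so its rank is at most $2|I|$. By \eqref{eq:rank}, $|I|>r^2/(8s)$.

A direct computation gives $\Delta_i^2v_i=(1-\langle v_i,v_i'\rangle^2)v_i=\norm{\Delta_i}^2v_i$. Hence $u_i^2\bar v_i=\bar v_i$ for $i\in I$. The ranges of the $u_i$ thus contain $|I|$ orthonormal vectors. Each $u_i$ has rank at most two, so $\dim\spn\{u_i\}\ge|I|/2$. It follows that
\[
r\dim\spn\{u_i\}>\frac{r^3}{16s}\ge2ns,
\]
contrary to \eqref{eq:limit}. This proves \eqref{eq:lip}. So $A$ is a Lipschitz function of its eigenvalues and encodings, and McShane's extension theorem provides $\rho_0$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:optimal}]
Theorem~\ref{thm:sparse}(b) bounds $w_{\rm simple}$. For $w_{\rm all}$, apply Lemma~\ref{lem:sketch} with $r=\max\{8s,\lceil2\sqrt{ns}\rceil\}$. Since $r^2/(4s)\ge n$, no nonzero symmetric $E$ with at most $2s$ nonzero entries per row has $Z^\top EZ=0$. By compactness, $\norm E\le C\norm{Z^\top EZ}$ for all such $E$.

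Use the encoder $v\mapsto S_1(Z^\top vv^\top Z)$, which has width $2r=O(\sqrt{ns})$. For every eigendecomposition, $Z^\top AZ=\sum_i\lambda_iZ^\top v_iv_i^\top Z$. Proposition~\ref{prop:warmup}(a) and the bound $|\lambda_i|\le2$ then give \eqref{eq:lip} for this encoder on all of $\mc A_{n,s}$. We conclude as before.
\end{proof}

\section{Proofs of Optimality}

\subsection{General Matrices}

\begin{proof}[Proof of Theorem~\ref{thm:dense}(b)]
For orthogonal unit vectors $p,q$, put
\[
F(p,q)=\big(\phi_1(p)-\phi_1(q),\ \phi_2(p)-\phi_2(q)\big)\in\RR^M,\qquad M=m_1+m_2.
\]
This never vanishes. If it did, a basis starting with $p,q$ and the same basis with $p,q$ exchanged would have equal encodings. If $\phi_2$ is constant or equals $\phi_1$, the first component alone never vanishes, and we use it as $F$ with $M=m_1$.

For unit vectors $x\ne\pm y$ define
\[
h(x,y)=\Big(\langle x,y\rangle,\ (1-\langle x,y\rangle^2)\,F\Big(\frac{x+y}{\norm{x+y}},\frac{x-y}{\norm{x-y}}\Big)\Big),
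\]
and extend continuously by $h(x,\pm x)=(\pm1,0)$. The map $h$ has no zero and is odd in each argument. It therefore induces an axial map $\RP^{n-1}\times\RP^{n-1}\to\RP^M$, that is, a map that pulls the generator of mod $2$ cohomology back to the sum $\alpha+\beta$ of the two generators. Hence $(\alpha+\beta)^{M+1}=0$ in $\mathbb F_2[\alpha,\beta]/(\alpha^n,\beta^n)$. If $n-1$ is a power of two, then $(\alpha+\beta)^{2n-3}$ contains the term $\alpha^{n-1}\beta^{n-2}$. So $M\ge2n-3$.

For general $n$ we cite two results. If $M'\ge n$ and there is an axial map $\RP^{n-1}\times\RP^{n-1}\to\RP^{M'}$, then $\RP^{n-1}$ immerses in $\RR^{M'}$ \citep{agj}. If $j$ has $\nu$ ones in its binary expansion, then $\RP^{2(j+\nu-1)}$ does not immerse in $\RR^{4j-2\nu}$ \citep{davis}. For large $n$, take $M'=\max(M,n)$ and $j=\lfloor(n-1)/2\rfloor-\lceil\log_2n\rceil$. Then $2(j+\nu-1)\le n-1$, so $M'>4j-2\nu=2n-O(\log n)$. This exceeds $n$, so $M=M'$.
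\end{proof}

\subsection{A Motion That No Encoder Detects}

For even $N$, let $J_0=\Diag(-I_{N/2},I_{N/2})$. The next proposition is the core of both lower bounds in Theorem~\ref{thm:optimal}. Its part (iii) is needed only for simple spectra.

\begin{proposition}\label{prop:hidden}
Let $4\le b\le N$ be powers of two, let $m<\sqrt{Nb}/4$, and let $\phi_1,\ldots,\phi_N:\Sph^{N-1}\to\RR^m$ be Lipschitz. There is a smooth curve $V(t)\in O(N)$, with columns $v_i(t)$, such that:
\begin{itemize}
\item[(i)] $J(t)=V(t)J_0V(t)^\top$ has at most $b$ nonzero entries per row, and $J'(0)\ne0$;
\item[(ii)] $\phi_i(v_i(t))=\phi_i(v_i(0))+o(t)$ for every $i$;
\item[(iii)] for some diagonal $\tilde\Lambda$ with strictly increasing entries, every $V(t)\tilde\Lambda V(t)^\top$ has a linear circuit with $O(N)$ gates and $O(N\sqrt{Nb})$ wires, where the constants are absolute.
\end{itemize}
\end{proposition}

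\begin{proof}
Call a matrix \emph{cheap} if it has a circuit of the size in (iii). Matrices with $O(N\sqrt{Nb})$ nonzero entries are cheap, and so are matrices of rank $O(\sqrt{Nb})$. So is any expression built from a bounded number of cheap matrices by sums, products and transposes.

Call $\{1,\ldots,N/2\}$ and $\{N/2+1,\ldots,N\}$ the two \emph{sides}, and call the first $m$ indices of each side its \emph{anchors}. Since $m<N/4$, each side also contains non-anchors. Let $\pi$ be a partition of the coordinates into blocks of size $b$. Call a symmetric matrix \emph{$\pi$-balanced} if it is block diagonal for $\pi$ and each block has eigenvalues $1$ and $-1$, both with multiplicity $b/2$.

Where $\phi_i$ is differentiable, let $\mc G_i(v)\subseteq v^\perp$ be the span of the gradients of its $m$ components. Elsewhere let $\mc G_i(v)=\{0\}$. Let $T_i(v)$ be the lexicographically first set of $\dim\mc G_i(v)$ coordinates such that no nonzero vector in $\mc G_i(v)$ vanishes on all of them. This is a Borel function of $v$, and $|T_i(v)|\le m$. For a set $T$ of coordinates, define its \emph{excess}
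\[
\mathrm{ex}(\pi,T)=\sum_{B\in\pi}\max\{|T\cap B|-(b/2-1),\,0\}.
\]

\medskip\noindent\textbf{Step 1: a random cheap eigenbasis.}
Let $H_q$ be the orthogonal Sylvester--Hadamard matrix of order $q$, a tensor power of $H_2$. The matrix $H_N$ is cheap, since $H_N=(H_p\otimes I)(I\otimes H_q)$ with $p,q\le\sqrt{2N}$. Writing $H_N=H_b\otimes H_{N/b}$ shows that $H_NJ_0H_N^\top$ is balanced for some partition. Obtain $U$ from $H_N$ by permuting the rows and flipping their signs uniformly at random. Then $UJ_0U^\top$ is $\pi$-balanced for a uniformly random partition $\pi$. Thanks to the random signs, each column $u_i$ is uniform on $\{\pm N^{-1/2}\}^N$ and independent of $\pi$.

Given $U$, we draw two independent skew-symmetric Gaussian matrices. The first, $\Gamma$, is block diagonal for $\pi$. In an orthonormal eigenbasis of the corresponding block of $UJ_0U^\top$, its block $B$ is
$\left(\begin{smallmatrix}0&-X_B^\top\\X_B&0\end{smallmatrix}\right)$,
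where the $(b/2)\times(b/2)$ matrices $X_B$ have independent centered entries of variance $N/b$.

The second, $\Omega$, has one diagonal block for each side. Write $N/2=pq$ with powers of two $p,q\le\sqrt N$, and index a side by pairs $(a,z)\in\{1,\ldots,p\}\times\mathbb F_2^{\log_2q}$. We use independent standard Gaussians as follows, completing by skew-symmetry each time. For $a<a'$, put $\xi_{a,a',z+z'}$ in position $((a,z),(a',z'))$. For $a=a'$, put a new variable in each position above the diagonal. Finally, overwrite the off-diagonal entries in the anchor rows and columns of the side by new variables.

The matrix $\Omega$ has three properties that we will use.
\begin{itemize}
\item[(P1)] In each column, the off-diagonal entries on the same side are independent standard Gaussians.
\item[(P2)] On each side, the anchor columns together with any one other column take all values allowed by skew-symmetry, as the Gaussian parameters vary.
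\item[(P3)] $\Omega$ is cheap.
\end{itemize}
The first two are immediate. For (P3), a $q\times q$ matrix whose $(z,z')$ entry depends only on $z+z'$ is diagonalized by $H_q$. So, before overwriting, the part of a side with $a\ne a'$ equals $(I\otimes H_q)\Xi(I\otimes H_q)$, where $\Xi$ has at most $p$ nonzero entries per row. The remaining entries and the overwritten ones number $O(Nq+Nm)$.

Let $\Lambda=\Diag(1,\ldots,N)$. For small $\Omega$, let $Q(\Omega)$ be the ordered orthonormal eigenbasis near $I$ of the symmetric matrix $\Lambda+\Omega\Lambda-\Lambda\Omega$. It is smooth in $\Omega$, commutes with $J_0$, and equals $I+\Omega+O(\norm\Omega^2)$. For $\epsilon>0$ put
\[
V=e^{\epsilon\Gamma}\,U\,Q(\epsilon\Omega),\qquad J=VJ_0V^\top.
\]
We work on the event that the Gaussian parameters, multiplied by $\epsilon$, lie in a fixed small neighborhood of zero. Its probability tends to one as $\epsilon\to0$. Outside it we put $V=U$. On this event $J$ is $\pi$-balanced, and
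\begin{equation}\label{eq:M}
M=e^{\epsilon\Gamma}U\big(\Lambda+\epsilon(\Omega\Lambda-\Lambda\Omega)\big)U^\top e^{-\epsilon\Gamma}
\end{equation}
is cheap. It equals $V\tilde\Lambda V^\top$ for a diagonal $\tilde\Lambda$ with strictly increasing entries.

\medskip\noindent\textbf{Step 2: one eigenvector does not reveal the blocks.}
The derivative of $v_i$ in $\epsilon$ at zero is $\Gamma u_i+U\Omega e_i$. Condition on $U$. By (P1), the second term is a standard Gaussian on the part of $u_i^\perp$ that lies in the same eigenspace of $UJ_0U^\top$ as $u_i$. The first term is an independent standard Gaussian on the other eigenspace, because $u_i$ has squared norm $b/N$ on each block. The sum is thus a standard Gaussian on $u_i^\perp$.

By Lemma~\ref{lem:tv}, the conditional law of $\epsilon^{-1}(I-u_iu_i^\top)v_i$ converges to this Gaussian in total variation. The limit depends on $U$ only through $u_i$, which is independent of $\pi$. Near $u_i$, the vector $v_i$ is determined by $u_i$ and its projection to $u_i^\perp$. Hence $(\pi,v_i)$ is within total variation distance $o(1)$ of an independent pair whose first component is a uniform partition.

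For integers $x>c\ge1$ we have $\binom x2\ge c(x-c)$, since twice the difference is $(x-c)(x-c-1)+c(c-1)$. Take $c=b/2-1$. For a fixed $T$ with $|T|\le m$ and a uniform $\pi$, we get
\[
\mathbb E\,\mathrm{ex}(\pi,T)\le\frac1{b/2-1}\,\mathbb E\sum_{B\in\pi}\binom{|T\cap B|}2\le\frac{2}{b-2}\cdot\frac{m^2}2\cdot\frac{b-1}{N-1}\le\frac{2m^2}N.
\]
The excess is bounded by $m$, so $\mathbb E\sum_i\mathrm{ex}(\pi,T_i(v_i))\le2m^2+o(1)$. By assumption $4m^2<Nb/4$. For small $\epsilon$, therefore, with positive probability the event of Step 1 occurs and
\begin{equation}\label{eq:count}
2m^2+\sum_i\mathrm{ex}(\pi,T_i(v_i))<Nb/4.
\end{equation}

\medskip\noindent\textbf{Step 3: general position.}
For a non-anchor $i$, let $\mc Y_i$ be the span of the vectors $v_k$, where $k$ runs over the anchors on the side of $i$. We claim that, almost surely on the event of Step 1, every $\phi_j$ is differentiable at $v_j$ and every non-anchor $i$ satisfies
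\begin{equation}\label{eq:generic}
\dim\big(\mc G_i(v_i)\cap\mc Y_i^\perp\big)\le\mathrm{ex}(\pi,T_i(v_i)).
\end{equation}

Fix $U$ and a non-anchor $i$. Consider the manifold of pairs consisting of a $\pi$-balanced $J$ and an orthonormal $(m+1)$-frame in the eigenspace $\mc E$ of $J$ that belongs to the side of $i$. The map from the scaled Gaussian parameters to $(J,(v_i,(v_k)_k))$ is a submersion at zero. Indeed, $\Gamma$ gives all tangent directions of $J$, and by (P2), $\Omega$ gives all tangent directions of the frame with $J$ fixed. On a small neighborhood of zero, preimages of null sets are therefore null. So it suffices to prove the claims about $v_i$ and these anchors under the uniform law, in which the blocks of $J$ are independent and Haar distributed and the frame is Haar distributed in $\mc E$.

Under this law, a frame vector is distributed as $g/\norm g$, where the blocks of $g$ are independent, rotation invariant, and have $\chi_{b/2}$ distributed norms. It thus has a density on $\Sph^{N-1}$. Rademacher's theorem gives the differentiability claim. Also, almost surely no block of $v_i$ vanishes.

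Write $\mc G=\mc G_i(v_i)$ and $T=T_i(v_i)$. The projection of $\mc G$ to $\mc E$ lies in $\mc E\cap v_i^\perp$ and has dimension at most $m$. Given $J$ and $v_i$, the space $\mc Y_i$ is a uniform $m$-dimensional subspace of $\mc E\cap v_i^\perp$. Almost surely no nonzero vector of that projection is orthogonal to $\mc Y_i$. Thus $\mc G\cap\mc Y_i^\perp=\mc G\cap\mc E^\perp$.

Given $v_i$ alone, $\mc E=\bigoplus_B\mc E_B$, where the $\mc E_B\subseteq\RR^B$ are independent uniform subspaces of dimension $b/2$ that contain the corresponding block of $v_i$. These choices form a product of Grassmannians. On it, $\dim(\mc G\cap\mc E^\perp)$ equals its minimum outside a proper analytic subset, and so almost surely. To bound the minimum, choose each $\mc E_B$ to contain the coordinate vectors of $\min\{|T\cap B|,b/2-1\}$ elements of $T\cap B$. Vectors in $\mc G\cap\mc E^\perp$ then vanish on all but $\mathrm{ex}(\pi,T)$ coordinates of $T$. They are determined by their values on $T$, so \eqref{eq:generic} follows.

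\medskip\noindent\textbf{Step 4: the motion.}
Fix an outcome in the event of Step 1 that satisfies \eqref{eq:count} and the conclusions of Step 3. The skew-symmetric matrices $\Gamma'$ that are block diagonal for $\pi$ and anticommute with $J$ form a space of dimension $(N/b)(b/2)^2=Nb/4$. We seek such a $\Gamma'\ne0$, and a skew-symmetric $\Theta$ whose nonzero entries each join an anchor to a non-anchor on the same side, such that
\begin{equation}\label{eq:kernel}
\Gamma'v_i+\sum_j\Theta_{ji}v_j\ \perp\ \mc G_i(v_i)\qquad\text{for all }i.
\end{equation}

For a non-anchor $i$, column $i$ of $\Theta$ can be chosen to satisfy \eqref{eq:kernel} exactly when
\[
\Gamma'v_i\in\mc G_i(v_i)^\perp+\mc Y_i=\big(\mc G_i(v_i)\cap\mc Y_i^\perp\big)^\perp.
\]
By \eqref{eq:generic}, this is at most $\mathrm{ex}(\pi,T_i(v_i))$ linear conditions on $\Gamma'$. On the subspace where all these conditions hold, choose the non-anchor columns of $\Theta$ linearly in $\Gamma'$. They determine $\Theta$. Each of the $2m$ anchors now imposes at most $m$ further linear conditions on $\Gamma'$. By \eqref{eq:count}, a nonzero solution remains.

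Put $V(t)=e^{t\Gamma'}Ve^{t\Theta}$. Since $\Theta$ commutes with $J_0$, the matrix $J(t)=e^{t\Gamma'}Je^{-t\Gamma'}$ is $\pi$-balanced, and $J'(0)=2\Gamma'J\ne0$. This is (i). The vector in \eqref{eq:kernel} is $v_i'(0)$, which gives (ii). Finally, with $M$ as in \eqref{eq:M} and $R=Ve^{t\Theta}V^\top$,
\[
V(t)\tilde\Lambda V(t)^\top=e^{t\Gamma'}RMR^\top e^{-t\Gamma'}.
\]
Since $\rank(R-I)\le\rank\Theta\le4m$, all factors are cheap. This is (iii).
\end{proof}

\subsection{Realizing an Eigenbasis by Simple Spectra}

We next split the eigenvalues $\pm1$ so as to select a prescribed eigenbasis, while keeping the matrix sparse.

\begin{proposition}\label{prop:realize}
Let $s\ge6$, let $N$ be even, and let $n\ge N+4\gamma$. There is a symmetric matrix $D$ of order $n-N$, with simple spectrum in $(-2,2)\setminus\{\pm1\}$, that has the following property.

Let $V\in O(N)$, and let $\tilde\Lambda$ be diagonal with strictly increasing entries. Suppose that $J=VJ_0V^\top$ has at most $s-2$ nonzero entries per row. Suppose also that $M=V\tilde\Lambda V^\top$ has a circuit with at most $\gamma$ gates, each with at most $s-3$ incoming and $s-3$ outgoing wires. Then there are matrices $A_\epsilon\in\mc A_{n,s}$ with simple spectrum such that $A_\epsilon\to J\oplus D$ as $\epsilon\to0$. Moreover, the ordered eigenvectors of $A_\epsilon$ whose eigenvalues tend to $\pm1$ converge, up to signs, to $(v_1,0),\ldots,(v_N,0)$ in this order.
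\end{proposition}

\begin{proof}
\textbf{The gadgets.} Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. For $0<\beta<1/10$ define the $4\times4$ matrix
\[
D_\beta=\begin{pmatrix}-\beta I-X&\sqrt{1-\beta^2}\,I\\ \sqrt{1-\beta^2}\,I&\beta I\end{pmatrix}.
\]
Call its first two nodes the \emph{in} and \emph{out} terminals. The Schur complement of $\lambda I-D_\beta$ onto the terminals is
\[
\frac{\lambda^2-1}{\lambda-\beta}\,I+X,
\]
which equals $X$ at both $\lambda=1$ and $\lambda=-1$. The eigenvalues of $D_\beta$ are $(-1\pm\sqrt{5+4\beta})/2$ and $(1\pm\sqrt{5-4\beta})/2$. They are strictly monotone in $\beta$ and lie in four disjoint intervals of $(-2,2)$ that avoid $\pm1$ and $[0,1/10]$. Let $D$ be the direct sum of $\gamma$ gadgets with distinct values of $\beta$ and a diagonal matrix of order $n-N-4\gamma$ with distinct entries in $(0,1/10)$.

\textbf{The matrix.} Assign a gadget to each gate. Choose integer levels $\tau$ that increase strictly along wires, with $\tau=0$ on the inputs and $\tau=\ell$ on the outputs. For a wire $g\to h$ of weight $\omega$, put $W_{hg}=\omega\epsilon^{\tau(h)-\tau(g)}$, and let the other entries of $W$ be zero. Obtain $D_\epsilon$ from $D$ by joining the out terminal of $g$ to the in terminal of $h$ with weight $W_{hg}$. Let column $x$ of a matrix $C$ have ones at the in terminal of input $x$ and the out terminal of output $x$, and zeros elsewhere. Define
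\[
A_\epsilon=\begin{pmatrix}J&\epsilon C^\top\\ \epsilon C&D_\epsilon\end{pmatrix}.
\]
Each of the first $N$ rows has at most $(s-2)+2$ nonzero entries. Each terminal has three entries inside its gadget and at most $s-3$ outside it. Also $A_\epsilon\to J\oplus D$, so $A_\epsilon\in\mc A_{n,s}$ for small $\epsilon$.

At $\lambda=\pm1$, the Schur complement of $\lambda I-D_\epsilon$ onto all in and out terminals is
\[
\begin{pmatrix}0&I-W\\ I-W^\top&0\end{pmatrix},\qquad\text{with inverse}\qquad\begin{pmatrix}0&(I-W^\top)^{-1}\\ (I-W)^{-1}&0\end{pmatrix}.
\]
Since $W$ is nilpotent, $(I-W)^{-1}=\sum_jW^j$ sums over paths. Its block from inputs to outputs is $\epsilon^\ell M$. Put $\Sigma(\lambda)=\epsilon^2C^\top(\lambda I-D_\epsilon)^{-1}C$ and $\eta=2\epsilon^{\ell+2}$. Then $\Sigma(\pm1)=\eta M$. The resolvent of $D_\epsilon$ is uniformly bounded near $\pm1$, so
\begin{equation}\label{eq:self}
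\Sigma(\pm1+\theta)=\eta M+O(\epsilon^2|\theta|)\qquad\text{for small }\theta.
\end{equation}

\textbf{The limit.} Exactly $N/2$ eigenvalues of $A_\epsilon$, counted with multiplicity, tend to $1$. Let $1+\theta$ be one of them, with unit eigenvector $(x,y)$. Eliminating $y$ gives $y\to0$ and
\[
\big((1+\theta)I-J-\Sigma(1+\theta)\big)x=0.
\]
Let $P=(I+J)/2$, which commutes with $M$. Applying $I-P$ shows that $(I-P)x\to0$, so $\norm{Px}\to1$. Applying $P$ and using \eqref{eq:self} gives
\[
\theta Px=\eta MPx+O(\epsilon^2|\theta|).
\]
Hence $\theta=O(\eta)$, and every limit point of $(\theta/\eta,x)$ is an eigenpair of $M$ on the range of $P$.

Take these $N/2$ eigenvectors of $A_\epsilon$ orthonormal and ordered by eigenvalue. Any joint limit point is then an ordered orthonormal eigenbasis of $M$ on the range of $P$. As $M$ has simple spectrum, this basis is $v_{N/2+1},\ldots,v_N$ up to signs, and the limits of $\theta/\eta$ are distinct. The same argument applies at $-1$. The other eigenvalues tend to the distinct eigenvalues of $D$. So $A_\epsilon$ has simple spectrum for small $\epsilon$.
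\end{proof}

\subsection{Sparse Matrices}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:optimal}]
\emph{Arbitrary eigenbases.} Let $N$ and $b$ be the largest powers of two not exceeding $n$ and $s$, and let $D$ be the zero matrix of order $n-N$. Suppose that \eqref{eq:width} holds on $\mc A_{n,s}$ with $m<\sqrt{Nb}/4$.

All matrices $VJ_0V^\top\oplus D$ with $V\in O(N)$ have the same eigenvalue vector $\lambda^0$. Fix an eigenbasis of $D$. Let $k(1)<\cdots<k(N)$ be the positions of $\pm1$ in $\lambda^0$. Apply Proposition~\ref{prop:hidden} to the maps
\begin{equation}\label{eq:restrict}
v\mapsto\phi_{k(i)}\big((v,0),\lambda^0\big),\qquad1\le i\le N.
\end{equation}
Along the resulting curve, $J(t)\oplus D$ lies in $\mc A_{n,s}$, and the argument of $\rho$ changes by $o(t)$. Since $\rho$ is Lipschitz, $J(t)-J(0)=o(t)$. This contradicts $J'(0)\ne0$. So $w_{\rm all}\ge\sqrt{Nb}/4\ge\sqrt{ns}/8$.

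\emph{Simple spectra.} Let $b$ and $N$ be powers of two with $4\le b\le\min\{N,s-2\}$. In a circuit of the size in Proposition~\ref{prop:hidden}(iii), route the incoming and the outgoing wires of each gate through trees with branching at most $s-3$, using weight one on the new wires. The circuit computes the same matrix, meets the degree bounds of Proposition~\ref{prop:realize}, and has
\[
O\big(N+N\sqrt{Nb}/s\big)=O\big(N^{3/2}b^{-1/2}\big)
\]
gates. There is therefore an absolute constant $C_0\ge1$ with the following property. If
\begin{equation}\label{eq:size}
n\ge C_0N^{3/2}b^{-1/2},
\end{equation}
then Proposition~\ref{prop:realize} applies to all such circuits, with one $\gamma$ and one $D$ fixed in advance.

Assume \eqref{eq:size}, and suppose that \eqref{eq:width} holds on simple spectra with $m<\sqrt{Nb}/4$. Define $\lambda^0$ and the maps \eqref{eq:restrict} using this $D$, and take the curve given by Proposition~\ref{prop:hidden}. For each fixed $t$, Proposition~\ref{prop:realize} provides matrices $A_\epsilon\to J(t)\oplus D$ for which \eqref{eq:width} holds. With suitable signs, their eigenvectors converge to the vectors $(v_i(t),0)$ in positions $k(i)$. In the other positions they converge to the fixed eigenvectors of $D$, whose eigenvalues are simple in $J(t)\oplus D$. By continuity of $\rho$ and the encoders, \eqref{eq:width} holds for this eigendecomposition of $J(t)\oplus D$. We reach the same contradiction as before. Hence $w_{\rm simple}\ge\sqrt{Nb}/4$.

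It remains to choose $b$ and $N$. If $n\ge4C_0$, let $b$ be the largest power of two not exceeding $\min\{s-2,n/C_0\}$. Let $N$ be the largest power of two satisfying \eqref{eq:size}. Then $4\le b\le N$, $b=\Theta(s)$ and $N=\Theta(n^{2/3}b^{1/3})$. So $\sqrt{Nb}=\Theta((ns^2)^{1/3})$. If $n<4C_0$, it is enough that $w_{\rm simple}\ge1$, which holds because the eigenvalues do not determine $A$.
\end{proof}

\section{Useful Lemmas}\label{app:lemmas}

The first lemma says that generic linear maps avoid thin sets, as defined in Appendix~\ref{app:decomp}.

\begin{lemma}[Avoiding thin sets]\label{lem:avoid}
If $\mc D$ is thin, then for almost all $(L_K)$ there is no $u\in\mc D$ with $L_Ku_i=0$ for all $K$ and $i\in K$.
\end{lemma}
\begin{proof}
Give the $L_K$ independent standard Gaussian entries. No $u\in\mc D$ has $c(u)=0$. So $\mc D$ is a countable union of pieces of the following kind. There are $c\ge1$, $\delta>0$ and sets $I_K\subseteq K$ with $\sum_Km_K|I_K|=c$, such that the piece is $\mc H^c$-null and, on it, the matrices $[u_i]_{i\in I_K}$ with $I_K\neq\emptyset$ have full column rank and least singular value at least $\delta$.

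For $u$ in such a piece, $(L_Ku_i)_{K,\,i\in I_K}$ is a Gaussian vector in $\RR^c$ with covariance at least $\delta^2I$. Suppose that all $\norm{L_K}\le R$ and that $(L_K)$ annihilates a tuple within Euclidean distance $\epsilon$ of $u$. Then this vector has norm at most $R\epsilon$, an event of probability $O((R\epsilon/\delta)^c)$. Cover the piece by subsets of diameters $\epsilon_j$ with $\sum_j\epsilon_j^c$ arbitrarily small, and take a union bound. Letting $R\to\infty$ and summing over pieces finishes the proof.
\end{proof}

The next lemma shows that a generic two-sided sketch detects every sparse matrix of moderate rank.

\begin{lemma}[Sketches of sparse matrices]\label{lem:sketch}
Let $r\ge8s$. For almost every $Z\in\RR^{n\times r}$, every nonzero symmetric $E$ with at most $2s$ nonzero entries per row and $Z^\top EZ=0$ has $\rank E>r^2/(4s)$.
\end{lemma}
\begin{proof}
Fix a rank $1\le p\le r^2/(4s)$. A matrix $E$ as in the statement is determined by $p$ of its rows, so those of norm one form a set of dimension at most $2sp-1$. It suffices to show that for each such $E$, the set $\{Z:Z^\top EZ=0\}$ has codimension at least $2sp$. The set of all such pairs $(E,Z)$ then has dimension less than $nr$, and so does its projection to $Z$.

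Write $E=U\Sigma U^\top$, where $U$ has $p$ orthonormal columns and $\Sigma$ is invertible. The linear map $Z\mapsto Y=U^\top Z$ is onto $\RR^{p\times r}$. The equation says that the column space of $Y$ is totally isotropic for $\Sigma$, so its dimension $a$ is at most $\min\{r,p/2\}$. The totally isotropic subspaces of dimension $a$, if there are any, form a manifold of dimension $a(p-a)-a(a+1)/2$. For each of them, $Y$ has $ar$ further parameters. The solutions of rank $a$ therefore have codimension at least
\[
(p-a)(r-a)+a^2/2.
\]
This expression decreases in $a$ up to $(p+r)/3$, which is at least $\min\{r,p/2\}$. If $p\le2r$, it is thus at least $pr/2-p^2/8\ge pr/4\ge2sp$. If $p\ge2r$, it is at least $r^2/2\ge2sp$.
\end{proof}

Finally, a smooth function of a small Gaussian vector is close in law to its linearization.

\begin{lemma}[Linearization in total variation]\label{lem:tv}
Let $F:\RR^a\to\RR^k$ be measurable and smooth near zero, with $F(0)=0$ and $dF_0$ surjective. If $\xi$ is a nondegenerate Gaussian vector in $\RR^a$, then the law of $F(\epsilon\xi)/\epsilon$ converges in total variation to that of $dF_0\,\xi$ as $\epsilon\to0$.
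\end{lemma}
\begin{proof}
Append $a-k$ linear coordinates to $F$ to obtain a map $\tilde F$ that is a diffeomorphism on a neighborhood of zero. The probability that $\epsilon\xi$ lies in this neighborhood tends to one. On that event, the change of variables formula shows that the density of $\tilde F(\epsilon\xi)/\epsilon$ converges pointwise to that of $d\tilde F_0\,\xi$. Scheff\'e's lemma gives convergence in total variation, and this passes to the first $k$ coordinates.
\end{proof}

\end{document}
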